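# Mixed-Binary SPSA Finds a Local Minimizer Without a Search-Direction Assumption: Sharp Gain Conditions and an Oracle Rate

Claude

*Autonomous unpublished manuscript*

**Abstract**

Mixed-binary simultaneous perturbation stochastic approximation (MB-SPSA) selects a model and fits its parameters from two noisy loss measurements per iteration. Its existing convergence theorem assumes that the mean search direction points toward the minimizer. We remove this assumption and use no convexity in its place. Let the step size decay as $k^{-\alpha}$ and the perturbation size of the binary variables as $k^{-\beta}$. If $\alpha-1/2\le\beta<\alpha/2$, then for generic smooth losses satisfying a growth condition, the selected model is almost surely constant from some iteration on, and the estimates converge to a strict local minimizer. The continuous parameters have the limit distribution that SPSA would have if the model were known. Both inequalities are sharp: outside this range the algorithm fails on the loss $z+x^2/2$. In particular, it fails under the gain conditions previously imposed on it.

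**Keywords** Mixed-binary optimization · Model selection · Oracle property · Recurrence · Stochastic approximation

## 1 Introduction

Analyses of large biomedical datasets often have to choose a model while fitting it, for instance by deciding which covariates or mixture components to keep. Attaching a binary indicator to each candidate gives a loss in binary and continuous variables, and mini-batches give noisy measurements of that loss. Wang, Xie and Xu [1] proposed the MB-SPSA for such problems, building on SPSA [2] and its binary version [3].

Theorem 1 of [1] states that the MB-SPSA converges almost surely. It assumes bounded iterates, and a positive inner product between the mean pseudo-gradient and the displacement from the minimizer. Related algorithms have been analyzed for discrete variables [4] and mixed variables [5, 6]. To our knowledge, their guarantees rest on inner-product conditions of the same kind, which do not describe general losses with several local minimizers.

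Other methods avoid such conditions at a price. Pattern search with ranking and selection uses repeated measurements, and yields a subsequence converging almost surely to a stationary point [7]. Adaptive random search reaches a global optimum by continuing to sample the whole domain [8]. For mixed-integer evolution strategies, Hamano et al. [9] show on a noise-free benchmark that continued exploration of the integer variables can stall the continuous ones. They also analyze a remedy, starting from the optimal integer values.

We analyze the recursion of [1] itself, allowing its two perturbation sizes to decay at different rates. There are three contributions.

1. We prove finite-time identification of the binary variables and convergence of the whole sequence to a local minimizer, with no search-direction assumption.
2. We determine exactly which power gains give this guarantee.
3. We obtain an almost sure rate and a central limit theorem, which shows that searching over models has no first-order asymptotic cost.

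We know of no earlier result of these kinds for an SPSA method with binary variables on general nonconvex losses.

Section 2 describes the algorithm and states the results. Section 3 applies them to statistical models, and Sect. 4 concludes. The proofs are in the Appendix.

## 2 Methods

### 2.1 Background on the MB-SPSA

The loss is $L(z,x)$, with $z\in\{0,1\}^d$ and $x\in\mathbb R^q$. The symbol $\nabla$ always refers to $x$. The algorithm stores $(u_k,x_k)\in\mathbb R^d\times\mathbb R^q$ and reports $(z_k,x_k)$, where $z_k=z(u_k)$ and $z(u)_i=1\{u_i\ge0\}$. In the notation of [1], $\hat\theta_k=(u_k+\tfrac12\mathbf 1,x_k)$ and $\pi(\hat\theta_k)=(z_k,x_k)$.

At iteration $k\ge1$ it draws sign vectors $\Delta_k\in\{\pm1\}^d$ and $\Delta_k'\in\{\pm1\}^q$, and measures the loss at

$$\theta_k^{\pm}=\big(z(u_k\pm b_k\Delta_k),\;x_k\pm c_k\Delta_k'\big).\tag{1}$$

Half the difference of the measurements is $D_k=\tfrac12\{L(\theta_k^+)-L(\theta_k^-)\}+\xi_k$, where $\xi_k$ is noise. With $s_k=a_k/b_k$, the update is

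$$u_{k+1}=u_k-s_kD_k\Delta_k,\qquad x_{k+1}=x_k-(a_k/c_k)D_k\Delta_k'.\tag{2}$$

We write $\mathcal F_k$ for the history before the draws of iteration $k$, and $E_k,P_k$ for conditioning on it.

### 2.2 Active Coordinates and Ties

Call coordinate $i$ *active* at time $k$ if $-b_k\le u_{ki}<b_k$, that is, if the two points in (1) differ in $z_i$. Let $\mathcal A_k$ be the set of active coordinates. Put $m_{ki}=1/2$ for $i\in\mathcal A_k$ and $m_{ki}=z_{ki}$ otherwise. For $m\in\{0,\frac12,1\}^d$, define

$$F(m,x)=\sum_z L(z,x)\prod_{i:z_i=1}m_i\prod_{i:z_i=0}(1-m_i),\qquad \partial_iF=F|_{m_i=1}-F|_{m_i=0}.\tag{3}$$

Reversing all the signs exchanges $\theta_k^+$ and $\theta_k^-$. Under the assumptions below, Taylor's formula therefore gives, locally uniformly in $x_k$,

$$\begin{aligned}E_k[D_k\Delta_{ki}]&=\tfrac12\,1\{i\in\mathcal A_k\}\{\partial_iF(m_k,x_k)+O(c_k)\},\\ c_k^{-1}E_k[D_k\Delta_k']&=\nabla F(m_k,x_k)+O(c_k^2).\end{aligned}\tag{4}$$

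Thus an inactive coordinate has no drift, and only noise can bring it back to be tested.

The *tie set* $\mathcal T$ is the closed set of points $x$ such that $\nabla F(m,x)=0$ for some $m$ and $\partial_iF(m',x)=0$ for some $i$ and $m'$. It is generically empty (Proposition 1).

### 2.3 Theoretical Results

**Assumption 1** *(Gain sequences)* $a_k=a/(A+k)^\alpha$, $b_k=b/k^\beta$ and $c_k=c/k^\gamma$, where $a,b,c,\beta>0$, $A\ge0$, $0<\alpha\le1$ and $0<\gamma<\alpha/2$.

**Assumption 2** *(Perturbation vector)* The entries of $(\Delta_k,\Delta_k')$ are independent uniform signs, independent of $\mathcal F_k$.

**Assumption 3** *(Measurement noise)* Given $\mathcal F_k$ and $(\Delta_k,\Delta'_k)$, the law of $\xi_k$ has mean zero and depends on $(\Delta_k,\Delta'_k)$ only through $\theta_k^\pm$. For all $R>0$ and $\nu\ge2$ there is $C$ such that, whenever $\|x_k\|\le R$, this law has variance at least $1/C$ and $\nu$-th absolute moment at most $C$.

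**Assumption 4** *(Loss function)* Each $L(z,\cdot)$ is $C^3$, and its set of critical values contains no interval.

The last condition holds if the critical points are countable. By Sard's theorem it also holds if $L(z,\cdot)$ is $C^q$.

**Theorem 1** *Suppose that Assumptions 1–4 hold and that*

$$\alpha-\tfrac12\le\beta<\tfrac\alpha2.\tag{5}$$

*Let $\mathcal B$ be the event that $(x_k)$ is bounded and has no accumulation point in $\mathcal T$.*

*(i) Almost surely on $\mathcal B$, there is $z^*$ with $z_k=z^*$ for all large $k$. The values $L(z^*,x_k)$ converge, and every accumulation point $x^*$ satisfies*

$$\nabla L(z^*,x^*)=0,\qquad L(z,x^*)>L(z^*,x^*)\ \text{ whenever }\|z-z^*\|_1=1.\tag{6}$$

*For every $\epsilon>0$, only $O(k^{1/2+\epsilon})$ of the first $k$ iterations measure a model other than $z^*$.*

*(ii) Suppose also that each $L(z,\cdot)$ has a nonsingular Hessian at each of its critical points. Then, almost surely on $\mathcal B$, $x_k$ converges to a point $x^*$ at which $H=\nabla^2L(z^*,x^*)$ is positive definite, and for every $\epsilon>0$,*

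$$\|x_k-x^*\|=O(k^{\gamma-\alpha/2+\epsilon}+k^{-2\gamma}).$$

*(iii) Suppose further that $\gamma\ge\alpha/6$ and that the variance in Assumption 3 is a fixed continuous function of $(\theta_k^+,\theta_k^-)$. Fix $(z^*,x^*)$ such that $\Omega^*=\mathcal B\cap\{(z_k,x_k)\to(z^*,x^*)\}$ has positive probability. Conditionally on $\Omega^*$,*

$$\frac{c_k}{\sqrt{a_k}}(x_k-x^*)\ \Rightarrow\ N\Big(-\Big(\lim_j\frac{c_j^3}{\sqrt{a_j}}\Big)H^{-1}B,\ \frac{\sigma^2}2H^{-1}\Big).\tag{7}$$

*Here $B=\frac16E\{\nabla^3L(z^*,x^*)[\Delta',\Delta',\Delta']\,\Delta'\}$, and $\sigma^2$ is the variance when both measured points equal $(z^*,x^*)$.*

**Theorem 2** *Let $d=q=1$ and $L(z,x)=z+x^2/2$, with independent standard normal noises $\xi_k$. Under Assumptions 1 and 2, the following hold from every starting point.*

*(i) If $\beta<\alpha-1/2$, then with positive probability $z_k=1$ for all large $k$.*

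*(ii) If $\beta\ge\alpha/2$, then almost surely $z_k$ changes infinitely often.*

The next result gives conditions on the loss and the noise under which $P(\mathcal B)=1$.

**Proposition 1** *Let each $L(z,\cdot)$ be $C^3$.*

*(i) For Lebesgue almost every $(\lambda,w)\in\mathbb R\times\mathbb R^q$, the loss $L+\lambda\sum_iz_i+w^Tx$ has $\mathcal T=\emptyset$ and nonsingular Hessians at all critical points.*

*(ii) Suppose that Assumptions 1–3 hold and each $\nabla L(z,\cdot)$ is Lipschitz. Suppose that for some $\mu,C>0$ and all $z,z',x$,*

$$x^T\nabla L(z,x)\ge\mu\|x\|^2-C,\qquad |L(z,x)-L(z',x)|\le C(1+\|x\|),$$

*and that $E_k|\xi_k|^\nu\le C_\nu(1+\|x_k\|)^\nu$ for all $\nu\ge2$. Then $(x_k)$ is almost surely bounded.*

**Proof** See the Appendix for all three results. □

**Remark 1** The limit in Theorem 1(ii) is strictly better than every other $(z,x)$ with $\|z-z^*\|_1\le1$ and $x$ near $x^*$. It is therefore a local minimizer in the mixed-variable sense of [10], with one-flip neighborhoods. The loss in Theorem 2 has no ties and satisfies the growth conditions. Hence, under Assumption 1, condition (5) is necessary and sufficient for the convergence guarantee.

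**Remark 2** In [1], $\beta=\gamma$ and $\sum(a_k/c_k)^2<\infty$. This is exactly the failing range of Theorem 2(i). Moreover, the search-direction condition $E[\hat g_k(\theta)]^T(\theta-\theta^*)>0$ of [1], where $\hat g_k$ is the pseudo-gradient, cannot hold at every $\theta\ne\theta^*$. By (4), the inner product vanishes when $\theta$ differs from $\theta^*$ only in an inactive coordinate.

**Remark 3** The unchanged algorithm, with $\beta=\gamma$, is covered when $\alpha-1/2\le\gamma<\alpha/2$. The choice $\alpha=0.6$, $\gamma=0.1$ gives the rate $k^{-1/5}$ in (7). With $\gamma=\alpha/6$ and a separate $\beta$, the rate is $k^{-\alpha/3}$ for any $\alpha<1$. The limit in (7) is the one Spall [2] obtained for continuous SPSA, here applied to $L(z^*,\cdot)$.

**Remark 4** Our assumptions are not all weaker than those of [1]. We use power gains and sign perturbations, as its experiments do. We also need smoothness in $x$, and nondegenerate noise with all moments. Without noise, a start with no active coordinate and $x_1=0$ never moves in the example of Theorem 2.

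## 3 Applying the Results to Statistical Models

Suppose that the loss contains a size penalty $\lambda\sum_iz_i$, as with AIC or BIC. Changing $\lambda$ shifts every $\partial_iF$ by the same amount and leaves the critical points of $F(m,\cdot)$ fixed. If there are finitely many such points, then $\mathcal T=\emptyset$ for all but finitely many $\lambda$.

For example, consider sparse logistic regression with covariates $v_{ji}$, labels $l_j=\pm1$ and a ridge parameter $\mu>0$:

$$L(z,x)=\sum_{j=1}^N\log\Big\{1+\exp\Big(-l_j\sum_iz_ix_iv_{ji}\Big)\Big\}+\frac\mu2\|x\|^2+\lambda\sum_iz_i.\tag{8}$$

Estimate the first sum without bias from mini-batches, and add a small independent Gaussian variable to each measurement to keep the variance positive. Every $F(m,\cdot)$ is strongly convex, and Proposition 1(ii) applies.

So, under (5) and for all but finitely many $\lambda$, the MB-SPSA almost surely settles on one model and converges to the ridge estimate for that model. Deleting any retained covariate from that fit strictly increases (8). No assumption on the iterates is needed.

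## 4 Conclusion

The MB-SPSA converges to a local minimizer when its latent coordinates are noisy enough to keep returning to the active region, and that region is wide enough for the drift to decide each crossing. These requirements are the two inequalities in (5).

The guarantee is local and asymptotic. The comparison in (6) holds $x^*$ fixed, and we give no bound on the identification time. Finite-sample bounds and the behavior at ties remain open.

## Appendix: Proofs

The proof of Theorem 1(i) considers the lowest loss level visited infinitely often while all coordinates are well away from the active region. After each such visit, with probability bounded below, the algorithm either stays in that model forever or reaches a lower level. The main difficulty is that several coordinates may be active together. We show that triples can be avoided, and we treat pairs directly.

Several tools are classical. Lemma 2 is a discrete support estimate in the spirit of [11], Lemma 3 adapts Tanaka's formula, and Lemma 7 uses a Lyapunov function of Lamperti's type [12]. The use of noncritical levels follows the ODE method [13]. Parts (ii) and (iii) adapt the arguments of [14, 15] and [2, 16]. Apart from textbook results, everything used is proved below. The constant $C$ may change from line to line.

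### A.1 Preliminaries

The event $\mathcal B$ is covered by countably many events of the form $\{\sup_k\|x_k\|\le R\}\cap\mathcal B_K$. Here $\mathcal B_K=\{x_k\in K\text{ for all large }k\}$, and $K$ is a compact subset of the ball of radius $R$, disjoint from $\mathcal T$.

Fix $R$ and $K$. Multiply $L$ by a smooth cutoff equal to one on the ball of radius $R+c\sqrt q+1$, and use standard normal noise whenever $\|x_k\|>R$. This does not alter the path on the event in question. We may thus assume that $L$ and its first three derivatives are bounded, and that the noise bounds hold at all times.

Obtain $\tilde\Delta_k$ from $\Delta_k$ by replacing its active entries with fresh independent signs, which we include in $\mathcal F_{k+1}$. Define

$$M_1=0,\qquad M_{k+1}=M_k-s_kD_k\tilde\Delta_k.$$

By Assumption 3, given $\mathcal F_k$, the vector $\tilde\Delta_k$ is uniform and independent of $D_k$. So $M$ is a martingale whose increments have conditional covariance $s_k^2(E_kD_k^2)I$, with $E_kD_k^2\ge1/C$. *An inactive coordinate of $u$ has the same increment as that coordinate of $M$.*

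**Lemma 1** *(a) Let $U_n\in\mathcal F_n$, and let $G_n$ be events with $P_n(G_n)\ge p>0$ on $U_n$ for all large $n$. Almost surely, if $U_n$ occurs infinitely often, so does $G_n$.*

*(b) Let $Z=\sum_{k\ge n}w_kX_k$, with deterministic square-summable weights. Suppose the $X_k$ are martingale differences with conditional variances bounded below and conditional fourth moments bounded above. Then, for each sign, $P_n\{\pm Z\ge C^{-1}(\sum w_k^2)^{1/2}\}\ge C^{-1}$.*

*(c) If $\sum s_k^2=\infty$, each coordinate of $M$ is almost surely unbounded above and below.*

**Proof** For (a), on $\{U_n\text{ infinitely often}\}$ we have $\limsup_nP_n(\bigcup_{k\ge N}G_k)\ge p$ for each $N$. Apply Lévy's zero–one law.

For (b), Burkholder's inequality gives $E_nZ^4\le C(\sum w_k^2)^2$. Hölder's inequality then gives $E_nZ^+=E_nZ^-\ge C^{-1}(\sum w_k^2)^{1/2}$. Apply the Paley–Zygmund inequality.

By (b), any given level is passed after time $n$ with conditional probability at least $1/C$. So (a) gives (c). □

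From here through Sect. A.4, assume (5). In particular $\alpha<1$. Put

$$\rho_k=\frac{\sqrt{a_k}}{b_k},\qquad r_k=\frac{\sqrt{a_k}}{c_k},\qquad Y_{ki}=(|u_{ki}|-b_k)^+,\qquad y_{ki}=Y_{ki}/\rho_k.$$

The sequences $s_k$ and $\rho_k$ are eventually decreasing. Let $W(n,T)$ be the set of times in $[n,n+T/a_n]$. For fixed $T$, all gains are constant on this window up to a factor $1+o(1)$. The *duration* of a set of times is the sum of $a_k$ over that set.

Since $b_n^2/a_n\le C\sqrt n$,

$$0\le b_n-b_{n+t}\le Cs_nt/\sqrt n\le Cs_n\sqrt t\qquad(t\le n).\tag{9}$$

On $W(n,T)$ this is $o(\rho_n)$. Doob's inequality gives

$$P_n\Big\{\max_{k\in W(n,T)}\|M_k-M_n\|\ge\epsilon\rho_n\Big\}\le CT/\epsilon^2.\tag{10}$$

**Lemma 2** *Given $T,\epsilon>0$ and $w\in\mathbb R^d$, there is $p>0$ such that for large $n$,*

$$P_n\{\|(M_{n+t}-M_n)/\rho_n-ta_nw\|<\epsilon\text{ for all }t\le T/a_n\}\ge p.$$

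**Proof** Let $X_t$ be the vector inside the norm, and let $\phi=g^4$ with $g(x)=(1-\|x\|^2/\epsilon^2)^+$. For $\varsigma$ in a compact subset of $(0,\infty)$, differentiation gives

$$\varsigma\operatorname{tr}\nabla^2\phi-w^T\nabla\phi\ge g^2\{C^{-1}(1-g)-Cg\}\ge-C'\phi.$$

The last step holds because the expression in braces is nonnegative for small $g$. Since $\phi$ has bounded third derivatives,

$$E_{n+t}\phi(X_{t+1})\ge(1-Ca_n)\phi(X_t)-Ca_n^{3/2}.$$

As $\phi$ vanishes outside the open ball of radius $\epsilon$, this also holds for the process killed on leaving the ball. Iterating bounds the survival probability below by $e^{-CT}-o(1)$. □

**Lemma 3** *(a) For $1\le t\le n$ and $\ell\ge1$, let $N$ count the times $k\in[n,n+t)$ with $i\notin\mathcal A_k$ and $Y_{ki}\le\ell s_n$. Then $E_nN^\nu\le C_\nu(\ell\sqrt t)^\nu$ for all $\nu\ge2$.*

*(b) Given $T,\delta>0$, there is $\epsilon>0$ with the following property for large $n$. With $P_n$-probability at least $1-\delta$, the times in $W(n,T)$ at which some inactive coordinate has $y_{ki}\le\epsilon$ have duration at most $\delta$.*

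**Proof** Drop the index $i$. Let $\phi$ be the $C^1$ function that vanishes on $(-\infty,0]$, has $\phi''=1/\ell$ on $(0,2\ell)$, and is affine beyond. The functions $\psi_k(u)=\phi((|u|-b_k)/s_n)$ are convex and increase with $k$. Set

$$Q_k=\psi_k(u_{k+1})-\psi_k(u_k)-\psi_k'(u_k)(u_{k+1}-u_k)\ge0.$$

Since $0\le\phi'\le2$, and $\psi_k'(u_k)=0$ at active times,

$$\sum_kQ_k\le2(Y_{n+t}-Y_n)^+/s_n-\sum_k\psi_k'(u_k)(M_{k+1}-M_k).$$

Considering the last time at which the coordinate was active or changed sides gives

$$(Y_{n+t}-Y_n)^+\le4\max_{n\le k\le n+t}|M_k-M_n|+b_n-b_{n+t}.$$

By (9) and Burkholder's inequality, $\sum Q_k$ has conditional $L^\nu$ norm at most $C_\nu\sqrt t$.

At a counted time, the coordinate moves outward by at least $s_n/C$ with conditional probability at least $1/C$. In that case $Q_k\ge1/(C\ell)$. Let $I_k$ indicate that $k$ is counted and this move occurs. Then

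$$N\le C\sum E_kI_k\le C\ell\sum Q_k+C\Big|\sum(I_k-E_kI_k)\Big|.$$

Another use of Burkholder's inequality proves (a). For (b), take $\ell=2\epsilon/\sqrt{a_n}$. The expected duration is at most $C\epsilon\sqrt T$, and Markov's inequality applies. □

Fix any $0<\eta\le\min(\alpha-2\beta,\alpha-2\gamma,\gamma)/100$. Call a time $j$ *marginal* if some inactive coordinate has $Y_{ji}\le s_jj^{2\eta}$. Put $\zeta_j=D_j\Delta'_j-E_j[D_j\Delta_j']$.

Let $\Gamma_n$ be the event that the following hold for all $k\ge n$, $1\le t\le k$, $i$ and $m$, with sums over $j\in[k,k+t)$:

- $|D_k|\le k^\eta$, and $[k,k+t]$ contains at most $k^{3\eta}\sqrt t$ marginal times;
- $\big|\sum s_j1\{i\in\mathcal A_j\}(D_j\Delta_{ji}-E_j[D_j\Delta_{ji}])\big|\le s_kk^\eta\sqrt t$;
- $\sum(a_j/c_j)\zeta_j$ and $\sum(a_j/c_j)\nabla F(m,x_j)^T\zeta_j$ have norm at most $(a_k/c_k)k^\eta\sqrt t$.

Lemma 3(a), Burkholder's inequality with a high moment, and a union bound give $P_n(\Gamma_n^c)\le C/n$. The events increase, so almost surely $\Gamma_n$ holds for all large $n$.

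**Lemma 4** *Let $\bar u_{ki}$ be the projection of $u_{ki}$ onto $[-b_k,b_k]$. On $\Gamma_n$, for large $n$, $k\ge n$ and $t\le k$,*

$$\bar u_{k+t,i}-\bar u_{ki}=-\frac12\sum_{j=k}^{k+t-1}s_j1\{i\in\mathcal A_j\}\{\partial_iF(m_j,x_j)+O(c_j)\}+O(s_kk^{4\eta}\sqrt t).\tag{11}$$

*For fixed $T$ and each $m$, uniformly in $t\le T/a_k$,*

$$\|x_{k+t}-x_k\|\le Cta_k+o(1),\tag{12}$$

$$F(m,x_{k+t})-F(m,x_k)=-\sum_ja_j\|\nabla F(m,x_j)\|^2+O\Big(\sum_ja_j1\{m_j\ne m\}\Big)+o(1).\tag{13}$$

**Proof** A step of $u_{ji}$ has size at most $s_jj^\eta=o(b_j)$, so it cannot skip the active interval. If $i$ enters or leaves the active set between $j$ and $j+1$, one of these two times is marginal. There are at most $2k^{3\eta}\sqrt t$ such steps, each causing an error $O(s_kk^\eta)$.

At all other steps, the increment of $\bar u_{ji}$ equals $1\{i\in\mathcal A_j\}(u_{j+1,i}-u_{ji})$ up to $b_j-b_{j+1}$. Now (4) and (9) give (11).

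Equations (12) and (13) follow from (2), (4) and Taylor's formula. The martingale terms are $O(k^\eta r_k)$, and the second-order terms total $O(k^{2\eta}r_k^2)$. □

Since $K\cap\mathcal T=\emptyset$, compactness gives $\kappa\in(0,1)$ with the following property. Writing $\mathcal R=\{x:|\partial_iF(m,x)|\ge\kappa\text{ for all }i,m\}$,

$$x\in K,\quad\min_m\|\nabla F(m,x)\|\le2\kappa,\quad\|x'-x\|\le\kappa\quad\Longrightarrow\quad x'\in\mathcal R.\tag{14}$$

By (12), we can fix $h\in(0,1)$ so that, on $\Gamma_n$ with $n$ large, within each $W(k,h)$ with $k\ge n$, the iterate $x_j$ varies by less than $\kappa/4$ and each $\nabla L(z,x_j)$ by less than $\kappa/3$. Also, the signs of the $\partial_iF(m,x_j)$ cannot change while $x_j$ stays in $\mathcal R$, because its steps are $o(1)$.

### A.2 The Binary Coordinates

**Lemma 5** *Almost surely on $\mathcal B_K$, $\limsup_k\min_iy_{ki}>0$.*

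**Proof** Let $I$ be a maximal set of coordinates with $\limsup_k\min_{i\in I}y_{ki}>0$, allowing $I=\emptyset$. Suppose that $I$ is not the full set. Choose a rational $\epsilon>0$ with $\min_{i\in I}y_{ni}\ge2\epsilon$ infinitely often. Fix a large $T$ and a small $\delta$.

Apply Lemma 2 with $w=0$, then Lemma 3(b) with a small enough failure probability, and then Lemma 1(a). There are infinitely many windows $W(n,T)$ on which the coordinates in $I$ keep their sides and have $y_{ki}\ge\epsilon$. Moreover, for a fixed $\epsilon'>0$, the times in these windows at which an inactive coordinate has $y_{ki}\le\epsilon'$ have duration at most $\delta$.

By maximality, $y_{ki}\to0$ along these windows for each $i\notin I$. So, outside a set of duration $\delta$, $m_k$ equals one vector $m$ with $m_i=1/2$ for all $i\notin I$.

Since $F$ is bounded and $T$ is large, (13) gives a time $k\in W(n,T-1)$ with $\|\nabla F(m,x_k)\|\le\kappa$. Take $i\notin I$. By (14), $\partial_iF(m,x_j)$ has constant sign and modulus at least $\kappa$ on $W(k,h)$. Then (11) yields

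$$2b_k\ge\{\kappa h/2-C\delta-o(1)\}/b_k.$$

For small $\delta$, this contradicts $b_k\to0$. □

The following definitions are made at a point $(z,x)$ with $x\in\mathcal R$. We write them, and the proofs below, for $z=0$. The other cases follow by reflecting coordinates.

- A singleton $\{i\}$ is *open* if $\partial_iF(0,x)<0$.
- A pair $S$ is *open* if neither of its singletons is open and $\partial_iF(\frac12\mathbf 1_S,x)<0$ for both $i\in S$.

If $S$ is open, $i\in S$, and $m$ is zero off $S$ with entries in $\{\frac12,1\}$ on $S$, then

$$L(\mathbf 1_S,x)\le L(0,x)-\kappa,\qquad\partial_iF(m,x)\le-\kappa.\tag{15}$$

This is immediate for a singleton. For a pair, the two differences at $\frac12\mathbf 1_S$ sum to $L(\mathbf 1_S,x)-L(0,x)$, and both single flips raise the loss. These facts give both claims.

Fix a time $n$ with $\mathcal A_n=\emptyset$ and $x_n\in\mathcal R$, and define the open sets at $(z_n,x_n)$. Call a time $k\ge n$ *$\omega$-quiet* if

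- $z_k=z_n$ and $x_k\in\mathcal R$;
- at most two coordinates have $y_{ki}\le\omega$, and none of them is an open singleton;
- $\mathcal A_k$ is not an open pair.

Call $k$ a *boundary time* if it is marginal or $\mathcal A_k\ne\emptyset$.

**Lemma 6** *Fix $\omega>0$ and let $n$ be large. On $\Gamma_n$, suppose all times in $[n,\tau)$ are $\omega$-quiet. Then $z_\tau=z_n$ if $\tau<\infty$. Each interval $[k,k+t)\subset[n,\tau)$ with $t\le k$ contains at most $k^{13\eta}\sqrt t$ boundary times.*

**Proof** Suppose a run of times with $\mathcal A_j\ne\emptyset$ begins at $k$ and lasts $t=\lceil k^{9\eta}\rceil$ steps before $\tau$. Every coordinate active during these steps has $Y_{ki}=O(s_kk^{10\eta})=o(\rho_k)$. So there are at most two of them, and neither is an open singleton.

We have $\bar u_{ki}\le-b_k+Cs_kk^\eta$ and $\bar u_{k+t,i}\ge-b_k$. Hence (11) gives, for each of these coordinates,

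$$\sum_js_j1\{i\in\mathcal A_j\}\{\partial_iF(m_j,x_j)+O(c_j)\}\le Cs_kk^{4\eta}\sqrt t.$$

When $i$ alone is active, $\partial_iF\ge\kappa$. If two coordinates are ever active together, their pair is not open. So in every case one coordinate has $\partial_iF\ge\kappa$ whenever it is active. That coordinate is active at most $Ck^{4\eta}\sqrt t$ times. The displayed inequality for the other coordinate then gives the same bound for it. Thus $t\le Ck^{8\eta}$, a contradiction.

A run beginning at $k$ therefore lasts at most $k^{9\eta}$ steps. Up to one step after it, coordinates penetrate the active interval by $O(s_kk^{10\eta})=o(b_k)$. This proves $z_\tau=z_n$. Every run is immediately preceded by a marginal time, so the count follows from the definition of $\Gamma_n$. □

**Lemma 7** *Fix $\epsilon>0$ and $\omega=\epsilon/(100d^6)$. Suppose $\min_iy_{ni}\ge\epsilon$, and let $\tau$ be a stopping time such that all times in $[n,\tau)$ are $\omega$-quiet. For large $n$,*

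$$P_n\{\Gamma_n,\ \tau<\infty,\text{ and three coordinates have }y_{\tau i}\le2\omega\}\le1/2.$$

**Proof** Fix three coordinates, and write $Y_k\in\mathbb R^3$ for their distances $Y_{ki}$. Set

$$\Lambda(Y)=\|Y\|^2+\omega^2\rho_n^2,\qquad\phi=\Lambda^{-1/4},\qquad\Lambda_k=\Lambda(Y_k),\qquad X_k=\phi(Y_k).$$

In three dimensions,

$$\operatorname{tr}\nabla^2\phi=-\tfrac32\Lambda^{-5/4}+\tfrac54\|Y\|^2\Lambda^{-9/4}\le-\tfrac14\Lambda^{-5/4}.$$

Let $\delta_{ki}$ be the outward increment of $u_{ki}$ if $i$ is inactive, and zero otherwise. Then $E_k\delta_k=0$, and $Y_{k+1}\ge(Y_k+\delta_k)^+$ coordinatewise. Therefore $X_{k+1}\le\phi((Y_k+\delta_k)^+)$.

The function $Y\mapsto\phi(Y^+)$ has a Lipschitz gradient and second derivatives $O(\Lambda^{-5/4})$. In the open positive orthant its third derivatives are $O(\Lambda^{-7/4})$. Along a step, $\Lambda^{-1/2}$ increases by a factor of at most $1+\|\delta_k\|/(\omega\rho_n)$. Also $s_k/\rho_n\to0$ uniformly in $k\ge n$.

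At a time that is not a boundary time, $\delta_k$ has covariance $s_k^2(E_kD_k^2)I$, and the step leaves the orthant only if $|D_k|>k^{2\eta}$. Taylor's formula and the moment bounds thus give

$$E_kX_{k+1}-X_k\le\begin{cases}Cs_k^2\Lambda_k^{-5/4}&\text{at boundary times},\\-C^{-1}s_k^2\Lambda_k^{-5/4}&\text{at other times}.\end{cases}$$

Cut $[n,\tau)$ into successive blocks $[k,k+\lceil k^{30\eta}\rceil)$. On $\Gamma_n$, the vector $Y$ moves by $O(s_kk^{31\eta})=o(\rho_n)$ in a block. So $s_j^2\Lambda_j^{-5/4}$ is constant there up to a factor $1+o(1)$. By Lemma 6, boundary times form a fraction $o(1)$ of each complete block.

Each complete block therefore contributes a negative amount to the compensator $Q_k=\sum_{j=n}^{k-1}(E_jX_{j+1}-X_j)$. An incomplete block contributes at most $Ck^{30\eta}s_k^2(\omega\rho_n)^{-5/2}=o(\rho_n^{-1/2})$. Hence, on $\Gamma_n$, we have $Q_k\le\bar Q:=(\epsilon\rho_n)^{-1/2}$ for all $k\le\tau$.

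The process $Q$ is predictable. Stopped just before $Q$ exceeds $\bar Q$, the process $X_k-Q_k+\bar Q$ is a nonnegative martingale that dominates $X_k$ and starts at or below $2\bar Q$. If all three coordinates have $y_{\tau i}\le2\omega$, then $X_\tau\ge(13\omega^2\rho_n^2)^{-1/4}$. By the maximal inequality, this occurs together with $\Gamma_n$ with probability at most $4\sqrt{\omega/\epsilon}$. Sum over triples. □

**Lemma 8** *Given $\epsilon>0$ and $h_1\in(0,h]$, there are $p,\epsilon'>0$ with the following property for large $n$. Suppose that the ball of radius $\kappa/4$ about $x_n$ lies in $\mathcal R$, that $S=\mathcal A_n$ is open at $(z_n,x_n)$, and that $y_{ni}\ge\epsilon$ for $i\notin S$. Then, with $P_n$-probability at least $p$, there is $k\in W(n,h_1)$ at which $\min_iy_{ki}\ge\epsilon'$ and $z_k$ equals $z_n$ flipped on $S$.*

**Proof** Let $N=\lceil n^{9\eta}\rceil$. On $\Gamma_n$, during the first $N$ steps, $m_k$ can first change only through a coordinate of $S$ leaving at the lower edge $-b_k$.

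While $m_k=m_n$, the increments $(u_{k+1,i}-u_{ki})/s_n$, $i\in S$, have conditional means at least $\kappa/3$, by (4) and (15). They have bounded second moments and equal moduli. Their sum is therefore at least $\kappa/6$ with conditional probability at least some $p_0>0$, and then each is at least $\kappa/12$.

Require this for the first $t_0$ steps. By the Hájek–Rényi inequality, except with probability $C/t_0$, the centered sums of the later increments up to step $t$ have modulus below $\kappa t/24$ for all $t\in(t_0,N]$. The lower edge rises by $o(s_n)$ per step, by (9). Fix $t_0$ large. Induction shows that, with probability at least some $3p>0$,

$$u_{n+t,i}-u_{ni}\ge\kappa s_nt/24\qquad(i\in S,\ t\le N).$$

By (10), choose $h_2\le h_1$ so that, except with probability $p/2$, the coordinates outside $S$ keep their sides and stay inactive on $W(n,h_2)$. By Lemma 3(b), choose $\epsilon'$ so that, except with probability $p/2$, the times in this window at which an inactive coordinate has $y_{ki}\le\epsilon'$ have duration at most $h_2/2$. These three events and $\Gamma_n$ hold together with probability at least $p$. We work on their intersection.

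Suppose some $i\in S$ is the first to leave at the lower edge during the window. Start from time $n+N$, or from its last entry at the upper edge if that is later. Its height above the lower edge is then at least $s_nn^{9\eta}/C$. By (9), (11) and (15), over the next $t$ active steps this height changes by at least

$$s_n(t/C-Cn^{4\eta}\sqrt t)\ge-C's_nn^{8\eta}.$$

It cannot reach zero, a contradiction.

So (15) applies throughout the window. By (11), each $i\in S$ is active at most $C(b_n/s_n+n^{4\eta}a_n^{-1/2})=o(1/a_n)$ times. Some time in the window therefore has no active coordinate and $\min_iy_{ki}>\epsilon'$. At that time $z_k=\mathbf 1_S$. □

### A.3 Proof of Theorem 1(i)

Define

$$V=\inf_{\epsilon>0}\ \liminf_{k\to\infty,\ \min_iy_{ki}\ge\epsilon}L(z_k,x_k),$$

where a lower limit over finitely many times is $+\infty$. By Lemma 5, $V$ is almost surely finite on $\mathcal B_K$.

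The critical values of the functions $L(z,\cdot)$ on $K$ form a compact nowhere dense set. Choose a countable dense set of levels $v$ outside it, and put $\delta=\kappa^2h/20$. It suffices to work on $\mathcal B_K\cap\{v-\delta<V<v\}$ for one such $v$.

**Step 1: starting times.** Call $n$ a *start* if

$$x_n\in K,\qquad\min_iy_{ni}\ge\epsilon,\qquad L(z_n,x_n)<v,\qquad\|\nabla L(z_n,x_n)\|<\kappa/2.$$

Since $V<v$, there are rationals $\epsilon>0$ and $v'<v$ such that infinitely many times have $\min_iy_{ni}\ge2\epsilon$ and loss below $v'$. By Lemmas 2 and 1(a), infinitely many of them are followed by a window $W(n,T)$ on which $z_k$ is constant and $\min_iy_{ki}\ge\epsilon$. For $T$ large, (13) shows that every sufficiently late such window contains a start. So there are infinitely many starts.

Fix this $\epsilon$, and let $\omega$ be as in Lemma 7. For a start $n$, write $z=z_n$. Let $\tau_n$ be the first time $k\ge n$ that is not $2\omega$-quiet, or has $x_k\notin K$, or has $\|\nabla L(z,x_k)\|\ge\kappa$.

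On $\Gamma_n$ we have, as $n\to\infty$,

$$L(z,x_k)\le v+o(1)\qquad(n\le k\le\tau_n).\tag{16}$$

Indeed, Lemma 6 makes the error terms in (13) with $m=z$ equal to $o(1)$. So, within duration one after any time at which the loss is at most $v$, it remains below $v+o(1)$. It cannot stay above $v$ for that whole duration, because the gradient is bounded away from zero on $K$ near level $v$, and (13) would force a fixed decrease. This proves (16).

**Step 2: staying or descending.** For $\epsilon_*>0$ chosen below, call $k$ *low* if $\min_iy_{ki}\ge\epsilon_*$ and $L(z_k,x_k)<v-\delta$. For a start $n$, let

$$G_n=\{\tau_n=\infty\}\cup\{\text{some }k\ge n\text{ is low}\}\cup\{x_k\notin K\text{ for some }k\ge n\}\cup\Gamma_n^c.$$

We claim that $P_n(G_n)$ is bounded below over large starts. Outcomes in the last two events already belong to $G_n$, so we may use $\Gamma_n$ and $x_k\in K$ in all pathwise deductions.

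Suppose $\tau=\tau_n<\infty$. Then $z_\tau=z$ by Lemma 6, and $\|\nabla L(z,x_\tau)\|\le2\kappa$. By (14), the ball of radius $\kappa$ about $x_\tau$ lies in $\mathcal R$. After discarding probability at most $1/2$ by Lemma 7, at most two coordinates have $y_{\tau i}\le2\omega$. One of the following must then hold:

- (a) $\mathcal A_\tau$ is an open pair;
- (b) $\|\nabla L(z,x_\tau)\|\ge\kappa$;
- (c) an open singleton $i$ has $y_{\tau i}\le2\omega$.

We use at most three further windows, each of duration $h_1\le h$. Choose $h_1$ so small that each $L(z',x_k)$ varies by at most $\delta$ over them. At the beginning of each, $x_k$ is within $\kappa/2$ of $x_\tau$, as Lemma 8 requires. Whenever that lemma applies, it gives a low time with probability bounded below, provided $\epsilon_*$ is small. Indeed, by (15) and (16), the resulting loss is at most $v+2\delta-\kappa<v-\delta$. This settles case (a).

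In cases (b) and (c), all open singletons have $y_{\tau i}\ge2\omega-o(1)$. By (10), we may take $h_1$ so small that $M$ moves by less than $\omega\rho_\tau/4$ on $W(\tau,h_1)$ with probability at least $3/4$. On that event, by Lemma 6, times remain $\omega$-quiet until the active set is an open pair. If that happens, Lemma 8 applies. Otherwise, Lemma 6 shows that the times with an active coordinate have duration $o(1)$.

Combining this with Lemma 3(b), there is a fixed $\epsilon_1\in(0,\omega]$ with the following property. With probability at least $1/2$, we reach either a time at which Lemma 8 applies, or a time $k$ with $z_k=z$ and $\min_jy_{kj}\ge\epsilon_1$. In case (c), the latter time also has $y_{ki}\le3\omega$. It remains to treat this second alternative.

In case (b), the gradient norm has risen from below $\kappa/2$ to at least $\kappa$. By the choice of $h$, it was at least $\kappa/2$ for a duration $h+o(1)$ just before $\tau$, and after $n$. By (13) and (16),

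$$L(z,x_\tau)\le v-\kappa^2h/4+o(1)\le v-4\delta.$$

So $k$ is low if $\epsilon_*\le\epsilon_1$.

In case (c), apply Lemma 2 at time $k$ with $T=h_1$, tolerance $\epsilon_1/4$, and $w$ equal to $4\omega/h_1$ times the $i$-th unit vector. With probability bounded below, $i$ becomes active while every other coordinate keeps $y\ge\epsilon_1/2$. At the first such time the reported model is still $z$, since steps are $o(b_k)$. Lemma 8 then applies. This proves the claim.

**Step 3: conclusion.** By Lemma 1(a), $G_n$ occurs for infinitely many starts. On $\mathcal B_K\cap\{V>v-\delta\}$, its last three alternatives occur for only finitely many $n$. So there is a large start $n$ at which $\Gamma_n$ holds and $\tau_n=\infty$. Thus $z_k=z^*:=z_n$ for all $k\ge n$.

An open singleton would now remain inactive on one side forever. This contradicts Lemma 1(c), because $\beta\ge\alpha-1/2$ gives $\sum s_k^2=\infty$. Hence every single flip raises $L(z^*,x_k)$ by at least $\kappa$, for all $k\ge n$.

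Summing Lemma 6 over dyadic intervals bounds the number of active times up to $k$ by $O(k^{1/2+13\eta})$. Here $\eta$ may be arbitrarily small.

The argument for (16) applies from any late time, and to every level $v''$ in our dense set. It shows that $\liminf L(z^*,x_k)<v''$ implies $\limsup L(z^*,x_k)\le v''$. So the loss converges. By (13), $\sum_{j\in W(k,1)}a_j\|\nabla L(z^*,x_j)\|^2\to0$. With (12), this gives $\nabla L(z^*,x_k)\to0$, and (6) follows. □

### A.4 Proof of Theorem 1(ii) and (iii)

**Lemma 9** *Let $e_k\to0$ satisfy $e_{k+1}=(I-a_kH_k)e_k+f_k$, where $H_k\to H$ and $H$ is symmetric and nonsingular. Suppose the partial sums of $f_k$ over $W(n,1)$ are $O(n^{-\chi})$ for some $\chi>0$. Then $e_k=O(k^{-\chi})$.*

**Proof** Let $n_{j+1}=n_j+\lfloor1/a_{n_j}\rfloor$, starting from a large index. Summation by parts gives

$$e_{n_{j+1}}=(e^{-H}+o(1))e_{n_j}+O(n_j^{-\chi}).$$

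Between these times, $\|e_k\|\le C(\|e_{n_j}\|+n_j^{-\chi})$. Let $P_j$ and $N_j$ be the norms of the components of $e_{n_j}$ in the positive and negative eigenspaces of $H$. For some $\vartheta\in(0,1)$,

$$P_{j+1}\le\vartheta P_j+o(P_j+N_j)+Cn_j^{-\chi},\qquad N_{j+1}\ge\vartheta^{-1}N_j-o(P_j+N_j)-Cn_j^{-\chi}.$$

Take $C'$ large. If $N_j\ge\max(P_j,C'n_j^{-\chi})$ for a large $j$, this inequality persists and $N_j$ grows geometrically. That is impossible. So eventually $N_j\le P_j+C'n_j^{-\chi}$, and hence $P_{j+1}\le\sqrt\vartheta P_j+Cn_j^{-\chi}$. Since $n_{j+1}/n_j\to1$, the result follows. □

**Convergence and rate.** The steps of $x_k$ tend to zero, so its accumulation set is connected. That set consists of isolated critical points, so $x_k\to x^*$.

Put $g_k(x)=c_k^{-1}E[L(z^*,x+c_k\Delta')\Delta']$. Then $g_k=\nabla L+O(c_k^2)$, and the Jacobian of $g_k$ is $\nabla^2L+O(c_k)$. For large $k$,

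$$x_{k+1}=x_k-a_kg_k(x_k)-(a_k/c_k)\zeta_k+O(a_k1\{\mathcal A_k\ne\emptyset\}).\tag{17}$$

Over $W(n,1)$, the noise has partial sums $O(n^\eta r_n)$. By Lemma 6, the norms of the last terms total $O(n^{13\eta}\sqrt{a_n})=o(r_n)$. Lemma 9 gives $\|x_k-x^*\|=O(k^\eta r_k+c_k^2)$, which is the stated rate.

**Exclusion of saddle points.** There are countably many critical points. Fix one, $(z^*,x^*)$, with $Hw=-\mu w$ for a unit vector $w$ and some $\mu>0$. Suppose it is the limit with positive probability on $\mathcal B_K$. Choose one sample path in that event on which the preceding estimates hold, and regard its values $\bar x_k,\bar\zeta_k$ as deterministic.

On the same event, put $e_k=x_k-\bar x_k$. Then $g_k(x_k)-g_k(\bar x_k)=H_ke_k$ with $H_k=H+O(k^{-49\eta})$. Subtracting the two versions of (17) and applying Lemma 9 gives $e_k=O(k^\eta r_k)$. In particular, $(H_k-H)e_k=o(r_k)$.

Define

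$$\Pi_{nk}=\prod_{j=n}^k(1+\mu a_j)^{-1},\qquad Z_n=\sum_{k\ge n}\Pi_{nk}(a_k/c_k)w^T\zeta_k,$$

and let $\bar Z_n$ be the same sum along the fixed path. The weights $\Pi_{nk}$ decay geometrically over successive windows of duration one. Solving the recursion for $w^Te_k$ backward therefore gives, on the event considered,

$$Z_n-\bar Z_n-w^Te_n=o(r_n).$$

However, $\bar Z_n+w^Te_n$ is $\mathcal F_n$-measurable. The squared weights in $Z_n$ sum to at least $r_n^2/C$, and $E_k(w^T\zeta_k)^2\ge1/C$. By Lemma 1(b) and (a), almost surely the left side has modulus at least $r_n/C$ infinitely often. This contradiction proves (ii).

**Limit distribution.** Now $c_k^2=O(r_k)$. On $\Omega^*$, the rate above gives $g_k(x_k)=H(x_k-x^*)+c_k^2B+o(r_k)$. Let $\Psi_{nk}=\prod_{j=k+1}^{n-1}(I-a_jH)$. Since $\alpha<1$, diagonalizing $H$ gives

$$\sum_{k<n}a_kc_k^2\Psi_{nk}\sim c_n^2H^{-1},\qquad\sum_{k<n}a_kr_k^2\Psi_{nk}^2\sim r_n^2(2H)^{-1}.$$

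Hence (17) yields, on $\Omega^*$,

$$x_n-x^*=-\sum_{k<n}\Psi_{nk}(a_k/c_k)\zeta_k-c_n^2H^{-1}B+o(r_n).$$

Fix $w\in\mathbb R^q$ and put $X_{nk}=r_n^{-1}w^T\Psi_{nk}(a_k/c_k)\zeta_k$. The deterministic weights tend to zero uniformly and have bounded sum of squares. On $\Omega^*$, $E_k\zeta_k\zeta_k^T\to\sigma^2I$ along times with $\mathcal A_k=\emptyset$. The other times are negligible by Lemma 6. Thus

$$\Phi_n:=\prod_{k<n}E_ke^{\mathrm iX_{nk}}\to\exp(-\sigma^2w^TH^{-1}w/4)\quad\text{on }\Omega^*.$$

On the whole probability space, $|\Phi_n|\ge1/C$ for large $n$. The bounded variable $R_n=\exp(\mathrm i\sum_kX_{nk})/\Phi_n$ is a product of factors with conditional mean one. So $E_NR_n\to1$ for each fixed $N$. Approximating $\Omega^*$ by events in $\mathcal F_N$ gives $E[R_n1_{\Omega^*}]\to P(\Omega^*)$.

This proves the required convergence of conditional characteristic functions. Letting the localization radius tend to infinity gives (7) for the original process. □

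### A.5 Proofs of Proposition 1 and Theorem 2

**Proof of Proposition 1** (i) By Sard's theorem, for almost every $w$, the point $-w$ is a regular value of all the maps $\nabla F(m,\cdot)$. The critical points of $F(m,x)+w^Tx$ are then nondegenerate, and hence countable. Each of them produces a tie for only finitely many $\lambda$.

(ii) Choose $R\ge1$ so that $x^T\nabla L(z,x)\ge\mu\|x\|^2/2$ for all $z$ and $\|x\|\ge R$. Choose $\nu\ge4$ so that $\sum r_k^\nu<\infty$, where $r_k=\sqrt{a_k}/c_k$. Put $w_k=(\|x_k\|-R)^+$.

The step of $x_k$ has conditional mean $-a_k\{\nabla F(m_k,x_k)+O(c_k)\}$. Its conditional $L^\nu$ norm is at most $C\sqrt{a_k}\,r_k(1+w_k)$. For large $k$, Taylor's formula gives

$$E_kw_{k+1}^\nu-w_k^\nu\le-C^{-1}a_kw_k^{\nu-1}(1+w_k)+Ca_kr_k^2w_k^{\nu-2}(1+w_k)^2+Ca_kr_k^\nu(1+w_k)^\nu.$$

For $w_k\ge1$ and large $k$, the right side is negative. For $w_k<1$, its first two terms have nonpositive sum unless $w_k\le Cr_k^2$. In all cases it is at most $Cr_k^\nu$. So $w_k^\nu+C\sum_{j\ge k}r_j^\nu$ is eventually a nonnegative supermartingale, and is almost surely bounded. □

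**Proof of Theorem 2** Here $D_k=\frac12\,1\{\mathcal A_k\ne\emptyset\}\Delta_k+c_kx_k\Delta_k'+\xi_k$.

(i) Condition on $(\Delta_1,\Delta_1')=(1,1)$ and $(\Delta_2,\Delta_2')=(1,-1)$. Then $(u_3,x_3)$ is an invertible affine function of $(D_1,D_2)$, which has an everywhere positive density. So $\{u_3\ge U,\ |x_3|\le1\}$ has positive probability for every $U$.

We have $E_kx_{k+1}^2\le(1-a_k)^2x_k^2+2a_k^2/c_k^2$, and $a_k^2/c_k^2=o(a_k)$. On the event above it follows that $\sup_{k\ge3}E_3D_k^2\le C$, with $C$ independent of $U$. Since $\sum s_k^2<\infty$, Doob's inequality gives, for large $U$,

$$P_3\Big\{\sup_{k\ge3}|M_k-M_3|\ge U-b\Big\}\le C/(U-b)^2<1.$$

On the complementary event, $u_k>b\ge b_k$ for all $k\ge3$, so $z_k=1$.

(ii) By Proposition 1(ii), $(x_k)$ is bounded, so we may localize as in Sect. A.1. Since $\alpha-\beta\le\alpha/2\le1/2$, we have $\sum s_k^2=\infty$. If $z_k$ were eventually constant, Lemma 1(c) would force infinitely many active times.

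At an active time, $|u_k|/s_k\le b_k^2/a_k\le C$. Given the signs, $D_k$ is normal with unit variance and bounded mean. Therefore $P_k(z_{k+1}\ne z_k)\ge1/C$ at such times. Lemma 1(a) then gives infinitely many changes, a contradiction. □
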